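# Approximate Equivariance of Optimal Policies in Entropy-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

If a Markov decision process (MDP) violates a symmetry by $\Delta$ per step, its optimal value function is invariant up to order $\alpha=\Delta H$, where $H$ is the effective horizon. The resulting bound on the optimal policy is vacuous once $\alpha$ exceeds the entropy temperature $\tau$. We determine what happens beyond this point, for countable state spaces and finite action sets. Suppose that the group is abelian, and that the symmetric model's optimal policy visits every reachable orbit and repeats every action within expected time $T$. Then the equivariance error of the optimal log-policy, truncated at 1, is
$$O\big(\sqrt{T\Delta/\tau}\,\log(e+\alpha/\tau)\big)$$
at every state. The constant is absolute, and the rate is sharp whenever $T\ge2$ and $T\Delta\le\tau\le\alpha$. The bound extends to groups with an abelian subgroup of finite index, with $T$ measured on the orbits of that subgroup. For every other finitely generated group, including the dyadic scale-translation group, the worst-case truncated error at long horizons has order $\min\{1,\alpha/\tau\}$.

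## 1 INTRODUCTION

Equivariant agents share experience between symmetric situations (van der Pol et al., 2020; D. Wang et al., 2022). Their design rests on the fact that an exactly symmetric MDP has an equivariant optimal policy.

Real tasks are rarely exactly symmetric. Park et al. (2025) therefore introduced approximately invariant MDPs and trained actors and critics with relaxed equivariance. They proved that the optimal value function is approximately invariant, which justifies the critic. They left a bound for the optimal policy as an open problem, and noted that their value bound degenerates as the discount factor tends to one.

There is reason to doubt that a useful policy bound exists at long horizons. A small asymmetry accumulates over time, so symmetric states can have very different values. If one decision determines which of them the agent reaches, that decision will be far from equivariant.

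We show that the outcome depends on the group. When the group is abelian and the same decision recurs, an action taken now can be traded for the same action taken later. An entropy-regularized agent then spreads its response to the asymmetry over many steps. When the group is far from abelian, the state can record the order of the decisions, and no such trade is possible.

We work with entropy-regularized MDPs that have countably many states and finitely many actions. In this setting we:

- bound the equivariance error of the optimal policy with only logarithmic dependence on the horizon, assuming recurrence on the orbits of an abelian subgroup (Theorem 1),
- show that the square root, the logarithm and the dependence on the recurrence time are all necessary when $T\Delta\le\tau\le\alpha$ (Theorem 2),
- show that, among finitely generated groups, such a guarantee holds uniformly over MDPs exactly for those with an abelian subgroup of finite index (Theorem 3).

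## 2 RELATED WORK

**Equivariant Reinforcement Learning.** Exact symmetries can be built into policy and value networks (van der Pol et al., 2020; D. Wang et al., 2022), and Mazouz et al. (2026) quantify the resulting savings in samples. Residual pathways (Finzi et al., 2021) and relaxed group convolutions (R. Wang et al., 2022) weaken the constraint. Our results say how far the constraint on the actor must be weakened.

**Approximate Symmetry in MDPs.** Value bounds go back to approximate homomorphisms (Ravindran and Barto, 2004). The closest work is Park et al. (2025). Later papers treat local symmetry breaking (Chang et al., 2026), multi-agent systems (Bou Chaaya and Bennis, 2026) and learned transformations (Zhang et al., 2026). Their bounds on the effect of symmetry breaking concern values. For the policy at a given state, the best general bound we know of follows from Bellman contraction and is linear in the horizon; see (1).

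**Harmonic Functions and Gradient Estimates.** Without discounting and with deterministic dynamics, the soft Bellman equation becomes linear after exponentiation (Todorov, 2009). Theorem 1 then resembles the gradient estimates of Li and Yau (1986) and their graph versions (Bauer et al., 2015). With stochastic transitions the equation stays nonlinear. Comparing a solution with its translates is an idea from the theory of harmonic functions on abelian groups (Choquet and Deny, 1960). Perturbing an optimal trajectory at all time scales is a standard device for Hamilton–Jacobi equations (Cannarsa and Cardaliaguet, 2010). Our converse uses a theorem of Frisch et al. (2019).

## 3 BACKGROUND

### 3.1 Entropy-Regularized MDPs

Let $M=(\mathcal S,\mathcal A,P,R,\gamma)$ have countable $\mathcal S$, finite $\mathcal A$ and bounded $R$. Put $H=1/(1-\gamma)$. As in soft actor-critic (Haarnoja et al., 2018), the return $V^\pi$ includes $\tau>0$ times the entropy of the policy at each step. The optimal values and policy satisfy (Geist et al., 2019)
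$$Q^*=R+\gamma PV^*,\qquad V^*(s)=\tau\log\sum_a e^{Q^*(s,a)/\tau},\qquad \tau\log\pi^*=Q^*-V^*.$$
Changing the rewards by at most $\epsilon$ changes $V^*$ and $Q^*$ by at most $\epsilon H$.

### 3.2 Approximate Invariance

Let a countable group $G$ act on $\mathcal S$ and $\mathcal A$. A *symmetric model* $M_0=(\mathcal S,\mathcal A,P_0,R_0,\gamma)$ is an MDP with $R_0(gs,ga)=R_0(s,a)$ and $P_0(gs'\mid gs,ga)=P_0(s'\mid s,a)$. Its optimal value $V_0$ is invariant, and its optimal policy $\pi_0$ is equivariant.

**Definition 1 (Defect).** $M$ has defect at most $\Delta>0$ relative to $M_0$ if
$$\|R-R_0+\gamma(P-P_0)V^*\|_\infty\le\Delta .$$
We write $\alpha=\Delta H$.

This covers the $(G,\epsilon_R,\epsilon_P)$-invariant MDPs of Park et al. (2025) when $G$ is finite or acts freely, and the test class $\mathscr F$ of their probability metric is invariant. One obtains $M_0$ by averaging over $G$, or by copying one representative along each orbit. One may then take
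$$\Delta=\epsilon_R+\gamma\rho_{\mathscr F}(V^*)\epsilon_P,$$
where $\rho_{\mathscr F}$ is the Minkowski functional of $\mathscr F$. Thus $\alpha$ is the constant in their Theorem 1, evaluated at the regularized value function.

**Definition 2 (Policy Equivariance Error).** For a stationary policy with full support,
$$\mathrm{ee}(\pi)=\sup_{g,s,a}\big|\log\pi(ga\mid gs)-\log\pi(a\mid s)\big|.$$

This quantity bounds the total variation distance between the two action distributions. Also, $\tau\,\mathrm{ee}(\pi^*)$ is the invariance error of the advantage $Q^*-V^*$.

By Definition 1, $(V^*,Q^*)$ solves the Bellman equation of $M_0$ with rewards changed by at most $\Delta$. Hence
$$\mathrm{ee}(\pi^*)\le4\alpha/\tau. \tag{1}$$

## 4 MAIN RESULT: APPROXIMATELY EQUIVARIANT OPTIMAL POLICIES

### 4.1 Recurrence

Some assumption is needed to improve (1). Suppose that the agent chooses once between two mirror-image absorbing states, one of which pays an extra $\Delta$. Then $\mathrm{ee}(\pi^*)=\gamma\alpha/\tau$, although $G=\mathbb Z_2$. We exclude such one-time decisions.

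Fix a subgroup $K\le G$. For a $K$-orbit $O\subseteq\mathcal S$, let $\sigma_O=\min\{t\ge1:s_t\in O\}$. Let $m(s)$ be the mean of $\sigma_{Ks}$ when $\pi_0$ runs in $M_0$ from $s$.

**Definition 3 (Recurrence Time).** $T_K$ is the least $T\le\infty$ such that, in $M_0$ and for every state $s$:

1. $\mathbb E_s^{\pi_0}\sigma_O\le T$ for every $K$-orbit $O$ reachable from $s$, including $Ks$;
2. $m(s)/\pi_0(a\mid s)\le T$ for every action $a$.

Only the orbit must recur. The state itself may drift away forever, and no mixing along the group is assumed. With one orbit and a uniform $\pi_0$, we have $T_K=|\mathcal A|$.

**Proposition 1.** Suppose that $G$ has finitely many orbits, each reachable from every state in $M_0$, and that $K$ is normal of finite index. For fixed $P_0$, $R_0$ and $\tau$, the time $T_K$ is bounded uniformly in $\gamma$.

### 4.2 The Policy Bound

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $M$ have defect at most $\Delta$, and let $K\le G$ be abelian with $T=T_K<\infty$. Put
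$$\omega=\sqrt{\frac{T\Delta}{\tau}}\;\log\Big(e+\frac{\alpha}{\tau}\Big).$$
If $\omega\le c$, then $|\log\pi^*(a\mid s)-\log\pi_0(a\mid s)|\le C\omega$ for all $s$ and $a$. For every value of $\omega$,
$$\min\{1,\mathrm{ee}(\pi^*)\}\le C\omega .$$

The proof is in Appendix A. The error is measured over all of $G$, although only $K$ is abelian. The theorem therefore applies to cyclic, dihedral and crystallographic groups. The group, the state space and the transition noise enter only through $T$ and $\Delta$.

For fixed $T$ and $\tau$, bound (1) is informative up to horizons of order $1/\Delta$. Theorem 1 remains informative up to horizons exponential in $1/\sqrt\Delta$.

**Illustrative Example.** An agent moves on a grid with translation-invariant noisy dynamics. Its position perturbs the reward by at most $\Delta=H^{-1/2}$. As $H$ grows, the value bound $\alpha=\sqrt H$ diverges. Nevertheless, the optimal action distributions at any two positions agree up to $O(H^{-1/4}\log H)$.

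### 4.3 Faulty Actuators

When the dynamics break the symmetry, $\Delta$ involves $V^*$ and may grow with $H$. This does not happen for occasional actuator faults, such as randomized versions of the repeated and reflected actions of Park et al. (2025). Put $r=\sup R_0-\inf R_0+\tau\log|\mathcal A|$.

**Corollary 1.** Let $K\le G$ be abelian with $T=T_K<\infty$, and let $|R-R_0|\le\epsilon_R$. Suppose that $P$ agrees with $P_0$ except that, with probability at most $\epsilon_P$, the chosen action is replaced by a sequence of at most $k$ actions executed in $M_0$, where $k\ge1$. The probability and the sequence may depend arbitrarily on $(s,a)$. Then the conclusions of Theorem 1 hold, with other absolute constants, for
$$\Delta=\epsilon_R+\epsilon_P(Tr+k\tau),\qquad\alpha=\Delta H.$$

Proposition 1 and Corollary 1 are proved in Appendix B.

## 5 LOWER BOUNDS

All examples in this section have $\mathcal S=G$, two actions and $P=P_0$. Only their rewards break the symmetry.

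### 5.1 Abelian Groups

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds for $G=\mathbb Z^2$ whenever $T\ge2$ and $T\Delta\le\tau\le\alpha$.

(a) Some deterministic MDP with $T_G=T$ and defect at most $\Delta$ satisfies
$$\mathrm{ee}(\pi^*)\ge c\min\{1,\omega\},\qquad \sup_{g,s}|V^*(gs)-V^*(s)|\ge c\alpha .$$
The same holds for every cyclic group that is sufficiently large in terms of the parameters.

(b) If $T=2$, some deterministic MDP with $T_G=2$ and defect at most $\Delta$ has the following property. Every stationary policy with $\mathrm{ee}(\pi)\le c\sqrt{\Delta/\tau}$ satisfies $\sup_s(V^*-V^\pi)(s)\ge c\alpha$.

The proof is in Appendix C. Part (a) shows that Theorem 1 is sharp. It also shows that the value bound cannot be improved under the same assumptions. Part (b) shows that an actor may need equivariance error of order $\sqrt{\Delta/\tau}$ to avoid a loss of order $\alpha$.

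### 5.2 Other Groups

**Theorem 3.** Let $G$ be finitely generated with no abelian subgroup of finite index, and let $K\le G$ have finite index. There is $c=c(G,K)>0$ such that, for all $\Delta,\tau>0$ and $H\ge1/c$, some MDP with $T_K=2$ and defect at most $\Delta$ satisfies
$$\mathrm{ee}(\pi^*)\ge c\min\{1,\alpha/\tau\}.$$

The proof is in Appendix D. For these groups, (1) is optimal until it becomes vacuous.

Theorems 1 and 3 give a dichotomy for finitely generated groups. Fix $\alpha$, $\tau$ and a bound $T\ge2$ on the recurrence time, and let $H\to\infty$. The worst-case equivariance error tends to zero, for some choice of finite-index subgroup $K$, if and only if $G$ has an abelian subgroup of finite index.

Park et al. (2025) use both translations and scale-translations. These fall on opposite sides of the dichotomy. Let the state be an affine map $s$ of the line, and let action $a\in\{0,1\}$ compose it on the right with $u\mapsto(u+a)/2$. Starting from the identity, the first action is stored forever as the leading binary digit of $s(0)$.

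## 6 DISCUSSION

Under recurrence and abelian symmetry, the optimal policy can be much closer to symmetric than the optimal value function. An asymmetry of size $\alpha$ can build up in $V^*$, while the advantage is invariant up to order $\tau\omega$ when $\omega$ is small. This suggests relaxing the value head of an agent much more than its actor. For finitely generated groups with no abelian subgroup of finite index, there is no such separation in the worst case.

**Limitations and Future Work.** We assume finitely many actions and recurrent orbits, so continuous control is not covered. The temperature must be positive, since otherwise an arbitrarily small perturbation can break a tie. The time $T$ can be exponentially large in $1/\tau$. Outside Corollary 1, perturbed dynamics can make $\Delta$ depend on $H$. We do not claim sharpness for $\alpha<\tau$. Finally, Theorem 3 is a worst-case statement: its transition laws may depend on $H$ or have infinite support. The behavior of a fixed, finitely supported model on a nonabelian nilpotent group is left open.

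# Supplementary Materials

Throughout the proofs we divide all rewards by $\tau$, so that $\tau=1$.

## A PROOF OF THEOREM 1

We measure the distance between $\pi_0$ and $\pi^*$ by their divergence over one excursion from an orbit. If this divergence is nearly maximal at some state, it persists for a while (Proposition 4). After that, its time average can fall only slightly with each doubling of time, yet it must be small at the horizon (Proposition 5). These steps assume that the divergence is already fairly small. A continuity argument removes the assumption.

Put $b=R-R_0+\gamma(P-P_0)V^*$. The MDP with rewards $R_0+b$ and dynamics $P_0$ has the same $V^*$, $Q^*$ and $\pi^*$ as $M$. From now on, all trajectories follow $P_0$.

Let $W=V^*-V_0$ and $\ell=\log(\pi^*/\pi_0)$. Then $\|W\|_\infty\le\alpha$ and $\ell=b+\gamma P_0W-W$. Since $(1-\gamma)\alpha=\Delta$,
$$|\ell(s,a)-(P_0W(s,a)-W(s))|\le2\Delta. \tag{2}$$

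Let $\psi(y)=y-1-\log y\ge0$ and
$$\kappa(s)=\mathrm{KL}\big(\pi_0(\cdot\mid s)\,\|\,\pi^*(\cdot\mid s)\big)=\sum_a\pi_0(a\mid s)\,\psi(e^{\ell(s,a)}).$$
An *excursion* from $s$ is a trajectory stopped at $\sigma=\sigma_{Ks}$. Let $\mu_s$ and $\nu_s$ be its laws under $\pi_0$ and $\pi^*$. Define
$$D(s)=\mathbb E_{\mu_s}\sum_{t<\sigma}\kappa(s_t)=\mathrm{KL}(\mu_s\|\nu_s),\qquad \bar D=\sup_s\frac{D(s)}{m(s)}.$$
Note that $m$ is constant on each $K$-orbit.

**Proposition 2.** If $\bar DT\le1/400$, then for all $s$ and $a$:

(i) $|\ell(s,a)|\le2\sqrt{\bar DT}$;

(ii) $\mathbb E_{\nu_s}\sigma\le3m(s)$;

(iii) $\chi^2(\mu_s\|\nu_s)$ and $\chi^2(\nu_s\|\mu_s)$ are at most $64D(s)$.

*Proof.* We have $\pi_0(a\mid s)\psi(e^{\ell(s,a)})\le\kappa(s)\le\bar Dm(s)$, so $\psi(e^\ell)\le\bar DT$. Outside $[1/2,2]$ we have $\psi>1/6$. Inside it, $\psi(y)\ge(\log y)^2/4$. This proves (i) and shows that $e^\ell\in[1/2,2]$.

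Fix an orbit $O$ and write $\sigma=\sigma_O$. In the rest of this proof, $s$ ranges over the states reachable from $O$. The orbit $O$ is reachable from each of them, because returns to $O$ are almost sure. We claim that
$$U(s):=\mathbb E_s^{\pi_0}\sum_{t<\sigma}\kappa(s_t)\le2\bar DT\le\frac1{200}.$$
Cut the trajectory into excursions from $Ks$, and let $N$ count those that begin before $\sigma$. By the strong Markov property, $U(s)\le\bar D\,m(s)\,\mathbb EN$. For the same reason, $m(s)\,\mathbb EN$ is the expected time of the first visit to $Ks$ at or after $\sigma$. This is at most $2T$, which proves the claim.

We now use a restart argument in the style of Khasminskii (1959). The likelihood ratio $Y_t=\exp\sum_{i<t}\ell(s_i,a_i)$ is a martingale under $\pi_0$. Let $\varrho$ be its exit time from $[1/2,2]$, so that $Y_\varrho\in[1/4,4]$. Optional stopping gives
$$\mathbb E_s^{\pi_0}\psi(Y_{\varrho\wedge\sigma})=\mathbb E_s^{\pi_0}\sum_{t<\varrho\wedge\sigma}\kappa(s_t)\le U(s).$$
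Hence $\mathbb P_s^{\pi_0}(\varrho<\sigma)\le6U(s)$.

For (ii), let $v_n=\sup_s\mathbb E_s^{\pi^*}[\sigma\wedge n]$. Splitting at $\varrho$ gives
$$\mathbb E_s^{\pi^*}[\sigma\wedge n]=\mathbb E_s^{\pi_0}\sum_{t<\sigma\wedge n}Y_t\le2\,\mathbb E_s^{\pi_0}\sigma+24\,U(s)v_n .$$
Thus $v_n\le4T$. For $s\in O$ we have $U(s)=D(s)$, so the right side is at most $(2+96\bar DT)m(s)\le3m(s)$. Now let $n\to\infty$.

For (iii), let $k\in\{-1,2\}$. Comparing second derivatives on $[1/2,2]$ gives
$$0\le y^k-1-k(y-1)\le8\psi(y).$$
So the conditional mean of $Y_{t+1}^k-Y_t^k$ under $\pi_0$ lies in $[0,\,8Y_t^k\kappa(s_t)]$. The quantity $u_n=\sup_s\mathbb E_s^{\pi_0}Y^k_{\sigma\wedge n}-1$ is therefore finite and nondecreasing in $n$. Splitting at $\varrho$ gives
$$\mathbb E_s^{\pi_0}Y^k_{\sigma\wedge n}-1\le32\,U(s)+96\,U(s)u_n .$$
Thus $u_n\le1/3$, and the right side is at most $64U(s)$. For $s\in O$ we have $Y_\sigma=d\nu_s/d\mu_s$, so Fatou's lemma proves (iii). ∎

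**Proposition 3.** Let $\mu,\nu,\nu'$ be equivalent probability measures with $\chi^2(\mu\|\nu)\le X$ and $\chi^2(\mu\|\nu')\le X$. Then
$$|\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu\|\nu')|\le\sqrt{8X\,\mathrm{KL}(\nu\|\nu')}.$$

*Proof.* Put $y=\sqrt{d\nu/d\mu}$ and $y'=\sqrt{d\nu'/d\mu}$. Then $\mathrm{KL}(\mu\|\nu)=\mathbb E_\mu\psi(y^2)$. The function $y\mapsto\psi(y^2)$ has the increasing derivative $2(y-1/y)$, so
$$|\psi(y^2)-\psi(y'^2)|\le2|y-y'|\sqrt{(y-1/y)^2+(y'-1/y')^2}.$$
Apply Cauchy–Schwarz. We have $\mathbb E_\mu(y-1/y)^2=\chi^2(\mu\|\nu)$, and likewise for $y'$. The squared Hellinger distance $\mathbb E_\mu(y-y')^2$ is at most $\mathrm{KL}(\nu\|\nu')$. ∎

For the next two propositions, assume $0<\bar DT\le1/400$. Fix a state $s$ with $D(s)\ge\bar Dm(s)/2$, and put
$$O=Ks,\qquad m=m(s),\qquad x=\bar Dm,\qquad\delta=6\Delta m .$$
On $O$ we have $0\le D\le x$, and both $\chi^2$ divergences are at most $64x$.

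For $y\in O$ and $z\in K$, let $\nu_y^z$ be the image of $\nu_{zy}$ under $z^{-1}$. Since $M_0$ is symmetric,
$$\log\frac{d\nu_y^z}{d\mu_y}=\sum_{t<\sigma}\ell(zs_t,za_t),\qquad \mathrm{KL}(\mu_y\|\nu_y^z)=D(zy),\qquad\chi^2(\mu_y\|\nu_y^z)\le64x.$$
Sum (2) along the translated trajectory. By optional stopping and Proposition 2(ii),
$$\Big|\mathbb E_\rho W(zs_\sigma)-W(zy)-\mathbb E_\rho\log\frac{d\nu_y^z}{d\mu_y}\Big|\le\delta\qquad\text{for }\rho\in\{\mu_y,\nu_y\}. \tag{3}$$

For each point of $O$, choose an element of $K$ that carries $s$ to it. The endpoint of an excursion from $s$ is then $\zeta s$ for a random $\zeta\in K$. Let $\eta$ and $\eta'$ be the laws of $\zeta$ under $\mu_s$ and $\nu_s$. For bounded $f$ on $O$, define
$$\mathsf Af(y)=\mathbb E_{\zeta\sim\eta}f(\zeta y),\qquad\mathsf A'f(y)=\mathbb E_{\zeta\sim\eta'}f(\zeta y).$$

Because $K$ is abelian, these operators commute. Moreover, for every $y=gs$ with $g\in K$, the endpoint under $\mu_y$ is distributed as $g\zeta s=\zeta y$ with $\zeta\sim\eta$. So (3) gives
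$$|(\mathsf A-I)W+D|\le\delta\quad\text{on }O. \tag{4}$$

Let $Z_\lambda$ be the continuous-time random walk on $K$ with jump rate one and jump law $\eta$, started at the identity. Independently, let $X_u$ be the rate-one chain on $O$ that starts at $s$ and jumps from $y$ to the endpoint of a $\nu_y$-excursion. Put
$$h(u)=\mathbb E\,D(X_u),\qquad\bar h(L)=\frac1L\int_0^Lh(u)\,du .$$

**Proposition 4.** Let $L_0=1/(68^2x)$. Then $h(\lambda)\ge x/4-5\delta$ for all $\lambda\le L_0$.

*Proof.* Let $f=(\mathsf A'-\mathsf A)W$. By commutativity, $\mathsf A'W(zs)=\mathbb E_{\nu_s}W(zs_\sigma)$. By (3) and (4), $f(zs)$ is therefore within $2\delta$ of
$$\mathrm{KL}(\nu_s\|\mu_s)-\mathrm{KL}(\nu_s\|\nu_s^z)+D(zs).$$
The subtracted divergence is nonnegative and vanishes at $z=1$. Hence
$$D(s)-\mathbb E\,D(Z_\lambda s)\le f(s)-\mathbb Ef(Z_\lambda s)+4\delta. \tag{5}$$

Let $\phi=d\eta'/d\eta-1$. It has mean zero under $\eta$, and $\mathbb E_\eta\phi^2\le64x$ by data processing. Let $\zeta_1,\zeta_2,\dots$ be the jumps of $Z$ up to time $u$. The Mecke formula for Poisson processes (Last and Penrose, 2017) gives, for bounded $F$,
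$$(\mathsf A'-\mathsf A)e^{u(\mathsf A-I)}F(s)=\frac1u\,\mathbb E\Big[F(Z_us)\sum_i\phi(\zeta_i)\Big].$$
The sum has second moment $u\,\mathbb E_\eta\phi^2$. The expression is therefore at most $8\|F\|_\infty\sqrt{x/u}$ in absolute value.

Take $F=(\mathsf A-I)W$, whose norm is at most $x+\delta$ by (4). Then
$$f(s)-\mathbb Ef(Z_\lambda s)=-\int_0^\lambda(\mathsf A'-\mathsf A)e^{u(\mathsf A-I)}F(s)\,du\le16(x+\delta)\sqrt{x\lambda}.$$

Finally, $Z_\lambda s$ and $X_\lambda$ are the endpoints of a Poisson$(\lambda)$ number of excursions, under $\pi_0$ and $\pi^*$ respectively. The divergence of the first law from the second is at most $x\lambda$. Pinsker's inequality gives $|\mathbb E\,D(Z_\lambda s)-h(\lambda)|\le x\sqrt{x\lambda}$. Together with (5),
$$h(\lambda)\ge x/2-4\delta-17(x+\delta)\sqrt{x\lambda}\ge x/4-5\delta.\qquad∎$$

**Proposition 5.** Let $0<\theta\le1$ and $c_\theta=128x\theta^2+3\delta$. For every $L>0$,
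$$\bar h(L)\le\bar h(2L)+\frac{c_\theta}\theta,\qquad\bar h(L)\le\frac{c_\theta}\theta+\frac{2\alpha}{\theta L}.$$

*Proof.* Consider
$$d(u,\lambda)=\mathbb E\big[W(Z_\lambda X_u)-W(X_u)\big].$$
This function is smooth, since both processes have bounded generators. It satisfies $d(u,0)=0$ and $|d|\le2\alpha$.

Put $j=j(u,\lambda)=\mathbb E\,\mathrm{KL}\big(\nu_{X_u}\|\nu_{X_u}^{Z_\lambda}\big)$. Apply (3) with $\rho=\nu_{X_u}$, once for $z=Z_\lambda$ and once for $z=1$. Subtracting gives
$$\partial_ud\le-j+2\delta .$$
By (4), $\partial_\lambda d$ is within $\delta$ of $-\mathbb E\,D(Z_\lambda X_u)$. Proposition 3 and Jensen's inequality then give
$$|\partial_\lambda d+h(u)|\le\delta+\sqrt{512\,xj}.$$
Since $\theta\sqrt{512\,xj}-j\le128x\theta^2$, we obtain
$$\partial_ud\pm\theta\,\partial_\lambda d\le\mp\theta h(u)+c_\theta. \tag{6}$$

Integrate (6) along the segment from $(0,0)$ to $(L,\theta L)$. This gives
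$$-2\alpha\le d(L,\theta L)\le-\theta L\bar h(L)+c_\theta L,$$
which is the second claim. Continue along the segment from $(L,\theta L)$ to $(2L,0)$, where $d$ vanishes again. This gives
$$\theta\Big(\int_0^Lh-\int_L^{2L}h\Big)\le2Lc_\theta .$$
The left side equals $2L\theta\,(\bar h(L)-\bar h(2L))$, which proves the first claim. ∎

### Proof of Theorem 1

In this proof, $C$ and $C_0$ denote absolute constants. We first show that
$$\bar DT\le1/400\quad\Longrightarrow\quad\bar D\le C_0\,\Delta\log^2(e+\alpha). \tag{7}$$
We may assume $\bar D>0$. Let $J\ge0$ be the least integer with $2^JL_0\ge H/m$. At this scale,
$$\frac{2\alpha}{2^JL_0}\le2\Delta m\le c_\theta.$$
Apply the first inequality of Proposition 5 a total of $J$ times, and then the second. With Proposition 4, this yields
$$x/4-5\delta\le\bar h(L_0)\le(J+2)\big(128x\theta+3\delta/\theta\big).$$
Choose $\theta=1/(1024(J+2))$. Then $x\le C(J+2)^2\delta$, so $y=\bar D/\Delta$ satisfies $\sqrt y\le C(J+2)$. Since $H/(mL_0)=68^2\alpha y$,
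$$\sqrt y\le C\log(e+\alpha y)\le C\log(e+\alpha)+C\log(1+y).$$
The last term is at most $\sqrt y/2$ plus an absolute constant. This proves (7).

Now replace $b$ by $\beta b$ for $\beta\in[0,1]$. Each resulting MDP has defect at most $\Delta$, so (7) applies to it. The function $\ell$ is $2\alpha$-Lipschitz in $\beta$ in the supremum norm. Since $D(s)=-\mathbb E_{\mu_s}\sum_{t<\sigma}\ell(s_t,a_t)$, the quantity $\bar D$ is continuous in $\beta$. It vanishes at $\beta=0$.

If $C_0\omega^2<1/400$, then (7) prevents $\bar DT$ from ever reaching $1/400$. Hence $\bar DT\le C_0\omega^2$ at $\beta=1$, and Proposition 2(i) gives $\|\ell\|_\infty\le2\sqrt{C_0}\,\omega$. Since $\pi_0$ is $G$-equivariant, $\mathrm{ee}(\pi^*)\le2\|\ell\|_\infty$. For larger $\omega$, the truncated bound holds after enlarging $C$. ∎

## B PROOFS OF PROPOSITION 1 AND COROLLARY 1

In $M_0$, the expected one-step reward plus entropy lies in a fixed interval of length $r$. So does $(1-\gamma)V_0$. Let $O=Ks'$. Following any policy $\pi$ until $\sigma_O$ and then following $\pi_0$ gives
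$$V_0(s)-V_0(s')\ge-r\,\mathbb E_s^\pi\sigma_O. \tag{8}$$
For $\pi=\pi_0$, the same computation gives $|V_0(s)-V_0(s')|\le r\,\mathbb E_s^{\pi_0}\sigma_O$.

*Proof of Proposition 1.* The uniform policy induces a Markov chain on the finitely many $K$-orbits. Since $K$ is normal, $G$ acts on this chain by automorphisms. A recurrent class meets every $G$-orbit, so all states of the chain are recurrent.

Let $T'$ bound the mean hitting times within each class. By (8), $V_0$ varies by at most $rT'$ on a class. Hence
$$\log\pi_0=R_0-(1-\gamma)P_0V_0+(P_0V_0-V_0)\ge-r(1+T').$$
The transition probabilities under $\pi_0$ thus dominate a fixed positive multiple of those under the uniform policy, and the two chains have the same classes. Both quantities in Definition 3 are therefore bounded independently of $\gamma$. ∎

*Proof of Corollary 1.* Interpolate the rewards and transitions linearly from $M_0$ to $M$. Along this path, $\|P_0W-W\|_\infty$ is continuous and starts at zero. While it is at most 1,
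$$|(P-P_0)W|\le\epsilon_P(k+1).$$
The bound following (8) gives $|(P-P_0)V_0|\le2\epsilon_PTr$. The defect is then at most $2\Delta$.

If $\omega$ is below a small absolute constant, Theorem 1 and (2) give
$$\|P_0W-W\|_\infty\le C\omega+4\Delta\le1/2,$$
where we used $\Delta\le\omega^2$. The norm therefore never reaches 1. So $M$ has defect at most $2\Delta$, and Theorem 1 applies. For larger $\omega$, the truncated bound is trivial. ∎

## C PROOF OF THEOREM 2

Here $T\le1/\Delta\le H$. Action $a\in\{0,1\}$ moves $s=(t,x)$ to $s^a=(t+1,x+a)$. The group acts on states by translation and trivially on actions. Put $p_1=p=1/T$, $p_0=1-p$ and $R_0(s,a)=\log p_a$. Then $V_0=0$, $\pi_0(a\mid s)=p_a$ and $T_G=T$.

For a finitely supported function $W$, define
$$\mathrm{Res}(s)=\log\sum_ap_ae^{W(s^a)-W(s)},\qquad R(s,a)=R_0(s,a)-\mathrm{Res}(s)+W(s^a)/H .$$
Substituting into the Bellman equation shows that $V^*=W$ and $\pi^*(a\mid s)\propto p_ae^{W(s^a)}$. The defect is at most $\|\mathrm{Res}\|_\infty+\|W\|_\infty/H$. We construct $W$ from nested regions, with a slope that increases from each region to the next.

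**Construction.** Let $B$ be a large absolute constant. Implied constants below do not depend on $B$. Put
$$\beta=\sqrt{T\Delta}/B,\qquad r_j=B^{3/2}H\,16^{-j}.$$
Take an integer $J$ with $1\le J\le\min\{1/\beta,\,1+\log_{16}\alpha\}$. For $j<J$,
$$p\beta^2=\Delta/B^2,\qquad r_j\ge B^{3/2}/\Delta,\qquad p\beta r_j\ge\sqrt B. \tag{9}$$

Let $\Lambda(v)=\log(1-p+pe^v)$, $q_j=\Lambda'(j\beta)$ and
$$A_j(t,x)=j\beta x-\Lambda(j\beta)t.$$
Each $A_j$ has zero residual and tilts the action law to Bernoulli$(q_j)$. On $[0,1]$, both $\Lambda'$ and $\Lambda''$ are at most $3p$. Define
$$\Pi_j(\rho)=\{(t,x):|t|\le\rho r_j,\ |x-q_jt|\le\rho\,p\beta r_j\}.$$
Since $|q_{j+1}-q_j|\le3p\beta$, we have $\Pi_{j+1}(2)\subseteq\Pi_j(1/2)$.

Fix a smooth function $\chi$ that equals 1 on $[-1,1]^2$ and vanishes outside $[-2,2]^2$. Set
$$w_j=(A_{j+1}-A_j)\;\chi\Big(\frac t{r_j},\frac{x-q_jt}{p\beta r_j}\Big),\qquad W=\sum_{j<J}w_j .$$

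**The defect.** Use the coordinates $t$ and $y=x-q_jt$. Then $A_{j+1}-A_j=\beta y-c_jt$ with $0\le c_j\le2p\beta^2$. Therefore
$$w_j=O(p\beta^2r_j),\quad\partial_tw_j=O(p\beta^2),\quad\partial_yw_j=O(\beta),\quad\partial_y^2w_j=O\big(1/(pr_j)\big).$$
In particular, $\|W\|_\infty/H=O(\Delta/\sqrt B)$.

Given $s$, take the largest $j<J$ for which $\Pi_j(2)$ contains one of $s,s^0,s^1$. If there is no such $j$, then $\mathrm{Res}(s)=0$. Otherwise, by nesting and (9), all three points lie in $\Pi_i(1)$ for every $i<j$. Thus $W=A_j+w_j$ at these points, and
$$\mathrm{Res}(s)=\log\mathbb E\,e^I,\qquad I=w_j(s^a)-w_j(s),\quad a\sim\text{Bernoulli}(q_j).$$
The step in $y$ has mean zero, size at most 1 and variance at most $3p$. Taylor's theorem gives
$$|I|=O(\beta),\qquad\mathbb EI=O(p\beta^2+1/r_j),\qquad\mathbb EI^2=O(p\beta^2).$$
By (9), $\mathrm{Res}(s)=O(\Delta/B^{3/2})$. For large $B$, the defect is at most $\Delta$.

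**Part (a).** Take $J$ as large as allowed. At the origin and its successors, $W=A_J$. Since $\Lambda'\le3/4$ on $[0,1]$,
$$\log\frac{\pi^*(1\mid0)}p=J\beta-\Lambda(J\beta)\ge\frac{J\beta}4\ge c\min\{1,\omega\}.$$
Far from the origin, $\pi^*=\pi_0$ and $W=0$. At the state $(0,\lfloor p\beta r_0\rfloor)$ we have $W=A_1\ge\alpha/(2\sqrt B)$. This proves both inequalities.

For a cyclic group, use the homomorphism $(t,x)\mapsto Nt+x\pmod n$. For large $N$ and all sufficiently large $n$, it is injective on a box containing every point within distance 2 of the support of $W$. Transport the two steps and $W$ along this map, and extend $W$ by zero. All the computations above are unchanged.

**Part (b).** Take $T=2$ and $J=1$. Telescoping the Bellman equation gives
$$(V^*-V^\pi)(s)=\mathbb E_s^\pi\sum_t\gamma^t\,\mathrm{KL}\big(\pi(\cdot\mid s_t)\,\|\,\pi^*(\cdot\mid s_t)\big).$$
Suppose $\mathrm{ee}(\pi)\le\beta/16$. Then $\pi(1\mid\cdot)$ varies by at most $\beta/16$.

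If $|\pi(1\mid\cdot)-1/2|\ge\beta/32$ everywhere, start at a state with $t>2r_0$. From then on $\pi^*=\pi_0$, so by Pinsker's inequality the loss is at least of order $\beta^2H$.

Otherwise $|\pi(1\mid\cdot)-1/2|\le3\beta/32$ everywhere. On $\Pi_0(1/2)$ we have $\pi^*(1\mid\cdot)=q_1\ge1/2+\beta/5$, so the two policies differ there by at least $\beta/10$. Start at the origin. For $t\le H$, the coordinate $x-t/2$ is the sum of a drift of size at most $\beta H$ and a martingale of variance at most $H/4$. We also have $\beta r_0=B^{3/2}\beta H\ge\sqrt{BH}$. By Chebyshev's inequality, for large $B$ the state at each time $t\le H$ lies in $\Pi_0(1/2)$ with probability at least $1/2$. The loss is again at least of order $\beta^2H=2\alpha/B^2$. ∎

## D PROOF OF THEOREM 3

Let $G$ act on $\mathcal S=G$ by left multiplication, and trivially on $\mathcal A=\{0,1\}$. Action $a$ moves $s$ to $s\xi$, where $\xi$ has law $\eta_a$. Let $R_0=0$, so that $\pi_0$ is uniform.

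Let $K'$ be the normal core of $K$, which has finite index in $G$. We will support $\eta_0$ and $\eta_1$ in $K'$. Every step then preserves each $K$-orbit, so $T_K=2$.

Let $N$ be independent of the trajectory, with $\mathbb P(N=t)=(1-\gamma)\gamma^t$ for $t\ge0$. For $f:G\to[-1,1]$, put $F(s)=\mathbb E_s^{\pi_0}f(s_N)$.

**Proposition 6.** Suppose that $P_0F(\bar s,1)-P_0F(\bar s,0)\ge c_0>0$ at some state $\bar s$, and that $H\ge(40/c_0)^2$. Then some reward with $|R|\le\Delta$ gives
$$\mathrm{ee}(\pi^*)\ge\frac{c_0}{16}\min\{\alpha,c_0\}.$$

*Proof.* Note that $c_0\le2$, so $\gamma\ge1/2$. Put $A=\min\{\alpha,c_0\}$ and $R(s,a)=Af(s)/H$. Then
$$W(s)=\max_\pi\big\{A\,\mathbb E_s^\pi f(s_N)-\mathcal K_s(\pi)\big\},\qquad\mathcal K_s(\pi)=\mathbb E_s^\pi\sum_t\gamma^t\,\mathrm{KL}\big(\pi(\cdot\mid s_t)\|\pi_0\big).$$
Here $\mathcal K_s(\pi)$ is the divergence between the laws of $(s_0,a_0,\dots,s_N,a_N)$ under $\pi$ and $\pi_0$. Pinsker's inequality gives $|\mathbb E_s^\pi f(s_N)-F(s)|\le\sqrt{2\mathcal K_s(\pi)}$. Consequently
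$$AF\le W\le AF+A^2/2,\qquad\mathcal K_s(\pi^*)\le2A^2 .$$

At $\bar s$, the log-odds of action 1 are at least $\gamma(Ac_0-A^2/2)\ge Ac_0/4$. On the other hand, some state has $\mathrm{KL}(\pi^*\|\pi_0)\le2A^2/H$. At that state $|\pi^*(1\mid\cdot)-1/2|\le A/\sqrt H\le1/10$, so the log-odds are at most $5A/\sqrt H\le Ac_0/8$. The two states lie in the same $G$-orbit, so their log-odds differ by at most $2\,\mathrm{ee}(\pi^*)$. ∎

### Proof of Theorem 3

It suffices to meet the hypothesis of Proposition 6 with $c_0$ independent of $H$. The group $K'$ is finitely generated and has no abelian subgroup of finite index.

**Case 1: $K'$ has no nilpotent subgroup of finite index.** Frisch et al. (2019) proved that every finitely generated group of this kind carries a probability measure $\eta$, whose support generates the group, together with a bounded nonconstant function $f$ satisfying
$$f(s)=\sum_\xi\eta(\xi)f(s\xi).$$
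Scale $f$ so that $|f|\le1$, and extend it by zero outside $K'$. Since $f$ is nonconstant and the support generates $K'$, some $\bar s\in K'$ has
$$c_0:=\mathrm{Var}_{\xi\sim\eta}\,f(\bar s\xi)>0.$$
Put $\phi(\xi)=(f(\bar s\xi)-f(\bar s))/2$, $\eta_1=(1+\phi)\eta$ and $\eta_0=(1-\phi)\eta$. These are probability measures with average $\eta$. Hence $F=f$ on $K'$, and $P_0F(\bar s,1)-P_0F(\bar s,0)=c_0$.

**Case 2: $K'$ has a nilpotent subgroup of finite index.** A finitely generated nilpotent group has a torsion-free subgroup of finite index (Segal, 1983). So $K'$ contains a torsion-free nilpotent group of finite index, and this group is not abelian.

Choose $y$ in its second center but outside its center, and choose $x$ in it that does not commute with $y$. Then $xy=yxw$, where $w$ commutes with $x$ and $y$ and has infinite order. If $y^ix^jw^k=1$, taking commutators with $x$ and $y$ gives $i=j=0$, and then $k=0$. Thus each element of $\langle x,y\rangle$ has a unique expression $y^ix^jw^k$.

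Fix integers $B\ge2$ and $n\ge1$. Let $\eta_a$ be the law of $x^ay^{B^i}$, where the label $i$ is uniform on $\{1,\dots,n\}$. Starting from the identity, actions $a_1,\dots,a_t$ with labels $i_1,\dots,i_t$ lead to the state
$$y^{\sum_jB^{i_j}}\;x^{S_t}\;w^{\sum_jS_jB^{i_j}},\qquad S_j=a_1+\dots+a_j .$$

Call such a trajectory *good* if $1\le t<B$ and its labels are distinct. For a good trajectory, the base-$B$ digits of the exponent of $y$ identify the set of labels. The digits of the exponent of $w$ at those positions are the numbers $S_j$, and their minimum is $a_1$. So the state determines the first action.

Set $f=2a_1-1$ at the endpoints of good trajectories, and $f=0$ elsewhere. Choose $B$, and then $n$, so large that the first $N+1$ steps form a good trajectory with probability at least $3/4$. At the identity $\bar s$, this gives $P_0F(\bar s,1)\ge1/2$ and $P_0F(\bar s,0)\le-1/2$. The hypothesis of Proposition 6 holds with $c_0=1$. ∎
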